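# THE "TWO-ARMED BANDIT" PROBLEM WITH GROWING STAKES

Claude

*Autonomous unpublished manuscript*

Keener (1985) solved the two-armed bandit with two states of nature, for discount factors $\beta\le 1$, by an index given by a Spitzer series. We determine how far past $1$ this solution extends when the distributions of each experiment are mutually absolutely continuous. The index stays optimal, also with one good arm among $k$, as long as certain roots, one for each arm, have sum less than one. Otherwise every procedure has infinite risk, and this can happen while all the series converge. We then find the critical $\beta$ for every bandit with finitely many states and experiments, mutually absolutely continuous distributions, and one correct experiment in each state. Its logarithm is the best exponential rate at which the chance of performing a wrong experiment can decrease.

*AMS subject classifications.* Primary 62L05; secondary 60F10, 60G50.

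*Key words and phrases.* Sequential design, index rule, Spitzer's identity, error exponent.

## 1. Introduction and main results

A statistician has $k$ repeatable experiments and performs one of them, $e_n$, at each stage $n=1,2,\dots$. The choice may depend on earlier outcomes and may be randomized. The state of nature $\theta$ lies in a finite set $\Theta$. Its prior $\pi$ has no zero entries, and $\xi_n$ is its posterior after $n$ stages. Given $\theta$ and the past, the outcome of experiment $j$ has density $f_{j\theta}$ with respect to a probability measure $\mu_j$.

Two assumptions hold throughout. First, the densities are strictly positive. Second, each state has exactly one correct experiment $a(\theta)$, and $a$ is not constant. Experiment $j$ costs $c_{j\theta}$, which is zero if $j=a(\theta)$ and positive otherwise. The risk of a procedure is the expectation of

$$\sum_{n\ge1}\beta^{n-1}c_{e_n\theta}.$$

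Our concern is with $\beta>1$, as when the population affected by the decision grows geometrically. Let $\beta^*$ be the supremum of the $\beta>1$ at which some procedure has finite risk, with $\beta^*=1$ if there are none. By the root test, every procedure satisfies

$$\limsup_{n\to\infty}\ \Pr\{e_n\ne a(\theta)\}^{1/n}\ \ge\ 1/\beta^*. \tag{1}$$

For mutually absolutely continuous distributions $P$ and $Q$, put $m(u)=\int(dP/dQ)^u\,dQ$ for $0\le u\le1$, and define

$$\lambda=\min\{u\in[0,1]:\beta m(u)\le1\},\qquad V=\exp\Big\{-\sum_{n\ge1}\frac{\beta^n}{n}\int\min(dP^n,dQ^n)\Big\}. \tag{2}$$

Here $P^n$ and $Q^n$ are product measures, and $\lambda=\infty$ if the set is empty. The Chernoff information of the pair is $-\log\min m$, and the series has radius of convergence $1/\min m$ (Chernoff, 1952).

In the *model with one good arm*, $\Theta=\{1,\dots,k\}$, $a(\theta)=\theta$, and every wrong experiment costs $c_\theta$. Experiment $j$ has distribution $P_j$ if $\theta=j$ and $Q_j$ otherwise. Let $m_j$, $\lambda_j$ and $V_j$ refer to the pair $(P_j,Q_j)$. An *index procedure* is one that, with probability one, always takes $e_{n+1}$ to maximize $c_j\xi_n(j)V_j$.

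For $k=2$ this is the model of Keener (1985), who also allows singular distributions. His Theorem 1 and Corollary 1 show that index procedures are optimal for $\beta\le1$. His proof treats $1-\beta$ as a stopping probability, so it ends at $\beta=1$, although the series converge further. The following theorem gives the exact range of the result.

**THEOREM 1.** *Consider the model with one good arm, with $\beta>1$.*

(a) *If $\lambda_1+\dots+\lambda_k<1$, then every $V_j$ is positive, the minimal risk is finite, and the optimal procedures are exactly the index procedures.*

(b) *If $\lambda_1+\dots+\lambda_k\ge1$, then every procedure has infinite risk.*

*In particular,*

$$1/\beta^*=\min\Big\{\max_j m_j(u_j):\ u_j\ge0,\ \sum_j u_j\le1\Big\}. \tag{3}$$

The minimal risk in case (a) is given by (8) below.

**EXAMPLE 1.** In the problem of Feldman (1962), take two coins with success probabilities $0<q<p<1$, where it is not known which coin is which. Then $m_1=m_2=m$, and (3) is the minimum of $m$ over $[0,\frac12]$. With the decreasing function $\psi(y)=y/\sinh y$, $y>0$,

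$$m'(\tfrac12)=(p-q)\Big\{\psi\Big(\tfrac12\log\frac pq\Big)-\psi\Big(\tfrac12\log\frac{1-q}{1-p}\Big)\Big\},$$

which has the sign of $p+q-1$. If $p+q>1$, the risk is finite and Keener's rule is optimal up to and including the radius of convergence of the series. If $p+q<1$, finite risk is possible only for

$$\beta<\big\{\sqrt{pq}+\sqrt{(1-p)(1-q)}\big\}^{-1},$$

and this bound is strictly inside the radius. Thus the best error exponent is the Chernoff information in the first case and the smaller Bhattacharyya distance in the second.

The critical value can also be found in the general model. Say that states $\theta$ and $\eta$ *conflict* if $a(\theta)\ne a(\eta)$. For such an ordered pair, let $\lambda_{\theta\eta}$ be the root in (2) when $P$ and $Q$ are the distributions of experiment $a(\theta)$ under $\theta$ and $\eta$ respectively. When all these roots are finite, define for $x\in\mathbb R^\Theta$

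$$\Phi_\beta(x)=\max\{\lambda_{\theta\eta}x_\theta+(1-\lambda_{\theta\eta})x_\eta:\ \theta,\eta\text{ conflict},\ x_\theta\ge x_\eta\},$$

and let

$$\Gamma_\beta=\{\nu\in\mathbb R^\Theta:\ \nu\cdot x\le\Phi_\beta(x)\text{ for all }x\}.$$

Since $\Phi_\beta$ is piecewise linear and at most $\max_\theta x_\theta$, the set $\Gamma_\beta$ is a polytope of probability vectors, possibly empty. The Hellinger transform of experiment $j$ is

$$H_j(\nu)=\int\prod_\theta f_{j\theta}^{\nu_\theta}\,d\mu_j .$$

It is convex and continuous on the probability vectors.

**THEOREM 2.** *In the general model, the following are equivalent for $\beta>1$.*

(i) *Some procedure has $\Pr\{e_n\ne a(\theta)\}\le\beta^{-n+o(n)}$.*

(ii) *$\beta\le\beta^*$.*

(iii) *All the $\lambda_{\theta\eta}$ are finite, and $\beta\min_jH_j(\nu)\le1$ for every $\nu\in\Gamma_\beta$.*

So the bound (1) is always attained. Unlike Theorem 1, Theorem 2 does not decide whether the risk is finite at $\beta^*$ itself.

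Two consequences close Section 2. Example 2 adds to Keener's problem a third experiment that costs more in both states and has a smaller $V$ than the other two, yet is needed for finite risk. Corollary 1 shows that $\log\beta^*$ can fall short of the pairwise Chernoff bound by a factor approaching $k$, and by no more.

Rodman (1978) extended Feldman's symmetric solution to many arms. At $\beta=1$ the numbers $V_j$ are those of Lorden (1977). The function used to prove Theorem 1(a) is modeled on Whittle's (1980) product formula for the bandits of Gittins (1979). The use of running minima follows Weber (1992) and El Karoui and Karatzas (1993). Index theorems with multiplicative rewards are due to Nash (1980) and, for finite chains under a transience hypothesis, to Denardo, Park and Rothblum (2007). Here the chains are infinite, and finite risk depends on a joint condition on the arms.

The closest precursor of (3) known to us is the work of Peigné, Pham and Vo (2025) on oscillating random walks on the integers. They show that return probabilities decay at a rate set either by the minima of two Laplace transforms or by their crossing. The log odds under a fixed two-armed threshold rule form an oscillating walk, so the two regimes of Example 1 are foreshadowed there. Their results concern a given walk and give no bound over all procedures.

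Lattimore and Munos (2014) give conditions for bounded undiscounted regret when the arms share a parameter. Error exponents have mostly been studied for a terminal decision, with no charge for sampling a wrong arm. With two states, the best exponent is then the largest Chernoff information of any experiment (Hayashi, 2009). With more states, see Nitinawarat, Atia and Veeravalli (2013) and Vijayan (2025). The latter describes the exponent by a Hamilton–Jacobi equation involving $\min_j H_j$. In our problem the experiment performed is itself the decision, and the answer differs already for two states. The procedure in Theorem 2 uses the quadratic smoothing of a Lyapunov function found in Clarke, Ledyaev, Sontag and Subbotin (1997).

## 2. Proofs

Write $b=\beta-1$. We begin with a single pair $(P,Q)$. The function $m$ is continuous and convex, with $m(0)=m(1)=1$. If $\lambda$ is finite, it follows that $0<\lambda<1$, that $\beta m(\lambda)=1$, and that $m$ decreases strictly on $[0,\lambda]$. Hence, where it is finite, $\lambda$ is a continuous, strictly increasing function of $\beta$ that tends to $0$ as $\beta\downarrow1$.

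Let $L_n=dP^n/dQ^n$ be the likelihood ratio of $n$ independent observations from $Q$, with $L_0=1$, and let $M_n=\min_{0\le i\le n}L_i$. For $z>0$ define

$$t(z)=\sum_{n\ge0}\beta^nQ(zM_n>1),\qquad \tau=\inf\{n\ge0:zL_n\le1\}.$$

Then $1+bt(z)=E\beta^\tau$, and

$$t(z)=0\quad(z\le1),\qquad t(z)=1+\beta E\,t(zL_1)\quad(z>1). \tag{4}$$

**LEMMA 1.** *If $\lambda=\infty$, then $t(z)=\infty$ for all $z>1$. If $\lambda<\infty$, then $V>0$, and for each $u>\lambda$ there is a finite $K_u$ such that, for all $z,w>0$,*

$$z^\lambda\le1+bt(z),\qquad t(z)\le K_uz^u,\qquad \int_0^\infty t(Vw/s)\,ds=w .$$

**PROOF.** Spitzer's (1956) identity, applied to the walk $-\log L_n$, states that for $u>0$

$$K_u:=\sum_{n\ge0}\beta^nEM_n^u=\exp\sum_{n\ge1}\frac{\beta^n}{n}E\min(1,L_n^u). \tag{5}$$

This is an identity of power series with nonnegative coefficients, so it holds in $[0,\infty]$ for every $\beta>0$. Letting $u\to\infty$ in each coefficient gives

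$$\sum_{n\ge0}\beta^nQ(M_n=1)=\exp\sum_{n\ge1}\frac{\beta^n}{n}Q(L_n\ge1).$$

By Chernoff's theorem, $Q(L_n\ge1)^{1/n}\to\min m$. If $\lambda=\infty$, then $\beta\min m>1$ and the right side is infinite. The left side is at most $t(z)$ for $z>1$, which proves the first assertion.

Now let $\lambda<\infty$. Let $Q'$ make the observations independent with density $\beta(dP/dQ)^\lambda$ relative to $Q$. Under $Q'$, the walk $\log L_n$ has nondegenerate steps with all moments finite and mean $\beta m'(\lambda)\le0$. Therefore

$$1=Q'(\tau<\infty)=E(\beta^\tau L_\tau^\lambda;\ \tau<\infty)\le z^{-\lambda}E\beta^\tau ,$$

which is the first inequality.

By the Berry–Esseen theorem, the $Q'$ probability that $\log L_n$ lies in a unit interval is $O(n^{-1/2})$, uniformly in the interval. Summing over unit intervals gives, for $u>\lambda$,

$$\beta^nE\min(1,L_n^u)=E'\min(L_n^{-\lambda},L_n^{u-\lambda})=O(n^{-1/2}).$$

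So $K_u<\infty$ by (5), and Markov's inequality gives $t(z)\le K_uz^u$. Finally, $1/V=K_1<\infty$, and by Fubini's theorem the integral equals $VwK_1=w$. ∎

For the bandit problem we use unnormalized posteriors. From now on $E$ refers to a reference measure under which the outcomes of experiment $j$ are independent with distribution $\mu_j$, independently for different $j$. Performing experiment $j$ with outcome $Z$ changes a weight vector $w\in[0,\infty)^\Theta$ to $w^j$, where $w^j_\theta=w_\theta f_{j\theta}(Z)$. Let $w(n)$ be the vector after $n$ stages, and put $\ell_j(w)=\sum_\theta c_{j\theta}w_\theta$. When $w(0)=\pi$, the risk of a procedure is

$$E\sum_{n\ge0}\beta^n\ell_{e_{n+1}}(w(n)). \tag{6}$$

Let $R(w)$ be the infimum of (6) when $w(0)=w$. Each procedure makes (6) linear in $w$, so $R$ is concave, nondecreasing and homogeneous of degree one. It is finite everywhere if some procedure has finite risk. Conditioning on the first stage gives

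$$R(w)\ge\min_j\{\ell_j(w)+\beta ER(w^j)\}. \tag{7}$$

**LEMMA 2.** *Suppose that some procedure has finite risk at $\beta>1$. Then all the $\lambda_{\theta\eta}$ are finite, and there is a $\kappa>0$ such that $R(w)\ge\kappa\exp\Phi_\beta(\log w)$ for all $w$ with positive entries.*

**PROOF.** Fix conflicting states $\theta$ and $\eta$. Let $h(z)$ be the value of $R$ at the vector with $w_\theta=z$, $w_\eta=1$ and all other entries zero. The function $h$ is finite, concave and nondecreasing. Also $h(1)>0$, because no experiment is free in both states.

The ratio $h(z)/z$ decreases to a limit $\alpha\ge0$ as $z\to\infty$. Substituting $h(z)\ge\alpha z$ in (7) gives $h(z)\ge\beta\alpha z$, so $\alpha=0$. Hence there is a $z_0$ such that $h(z)<c_{j\theta}z$ for all $z>z_0$ and all $j\ne a(\theta)$. For these $z$ the minimum in (7) must occur at $j=a(\theta)$.

Let $L_1$ and $t$ refer to the pair $(P,Q)$ that defines $\lambda_{\theta\eta}$, and put $c=c_{a(\theta)\eta}>0$. We have shown that

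$$h(z)\ge c+\beta\int h(zL_1)\,dQ\qquad(z>z_0).$$

Iteration gives $h(z)\ge c\,t(z/z_0)$. By Lemma 1, $\lambda=\lambda_{\theta\eta}$ is finite, and for $z\ge1$

$$(z/z_0)^\lambda\le1+bh(z)/c\le\{1/h(1)+b/c\}\,h(z).$$

Thus $R(w)\ge w_\eta h(w_\theta/w_\eta)$ is at least a positive constant times $w_\theta^\lambda w_\eta^{1-\lambda}$ whenever $w_\theta\ge w_\eta$. Take the maximum over the finitely many pairs. ∎

**PROOF OF THEOREM 1.** Absorb the costs in the weights, so that $w_j(0)=c_j\pi_j$ and $\ell_j(w)=\sum_{i\ne j}w_i$. Take $\mu_j=Q_j$. Experiment $j$ then multiplies $w_j$ by a likelihood ratio $L$ and leaves the other weights unchanged.

(a) By Lemma 1, $0<V_j\le1$. Let $t_j$ be the function $t$ for $(P_j,Q_j)$, and put

$$g_j=V_jw_j,\qquad \bar g=\max_jg_j,\qquad T_j(s)=t_j(g_j/s).$$

An index procedure always chooses a $j$ with $g_j=\bar g$. For $S\subset\{1,\dots,k\}$ write $T_S=\prod_{i\in S}T_i$. We shall show that the minimal risk is

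$$F(w)=\int_0^\infty\sum_{|S|\ge2}b^{|S|-2}\,T_S(s)\,ds. \tag{8}$$

For two arms this is simply $\int T_1T_2\,ds$.

The integrand vanishes unless at least two of the $g_i$ exceed $s$. It is at most $b^{-2}\Pi(s)$, where $\Pi=\prod_i(1+bT_i)$. Choose $u_i>\lambda_i$ with $u=\sum u_i<1$. By Lemma 1, $\Pi(s)$ is at most a constant times $(\bar g/s)^u$ for $s<\bar g$. So there is a constant $K$, independent of $w$, with

$$F(w)\le b^{-2}\int_0^{\bar g}\Pi(s)\,ds\le K\bar g. \tag{9}$$

Fix $j$, and write the integrand of (8) as $G+DT_j$, where

$$G=\sum_{|S|\ge2,\ j\notin S}b^{|S|-2}T_S,\qquad D=\sum_{i\ne j}T_i+bG .$$

Neither $G$ nor $D$ depends on $w_j$. Lemma 1 gives $\ell_j(w)=\int\sum_{i\ne j}T_i\,ds$, and therefore

$$\ell_j(w)+\beta EF(w^j)=\int_0^\infty\big[G+D\{1+\beta E\,t_j(g_jL/s)\}\big]\,ds .$$

By (4), the expression in braces equals $T_j(s)$ for $s<g_j$, while $T_j(s)=0$ for $s\ge g_j$. Hence

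$$\ell_j(w)+\beta EF(w^j)=F(w)+\Delta_j(w),\qquad \Delta_j(w)=\int_{g_j}^\infty D\{1+\beta E\,t_j(g_jL/s)\}\,ds .$$

Now $D(s)>0$ exactly when $s<\max_{i\ne j}g_i$. So $\Delta_j\ge0$, with equality exactly when $g_j=\bar g$. Iterating, we obtain for every procedure

$$E\sum_{n<N}\beta^n\ell_{e_{n+1}}(w(n))+E\beta^NF(w(N))=F(w(0))+E\sum_{n<N}\beta^n\Delta_{e_{n+1}}(w(n)). \tag{10}$$

It remains to show that $E\beta^NF(w(N))\to0$, first for index procedures and then for all procedures of finite risk.

Consider an index procedure with any positive starting weights, and let $\sigma_s$ be the first time at which every $g_i$ is at most $s$. Before that time, no experiment with $g_i\le s$ is performed. So $\sigma_s$ is the sum of the $k$ independent passage times of the separate arms, and $E\beta^{\sigma_s}=\Pi(s)<\infty$, evaluated at $w(0)$. In the same way, on $\{\sigma_s>N\}$ the conditional expectation of $\beta^{\sigma_s}$ given the first $N$ stages is $\beta^N\Pi(s)$, evaluated at $w(N)$.

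From time $\sigma_s$ on, at most one $g_i$ exceeds $s$, since an experiment whose index rises above $s$ is repeated until its index is again at most $s$. The integrand of (8) at $s$ is then zero. Consequently

$$E\beta^NF(w(N))\le b^{-2}\int_0^{\bar g(0)}E(\beta^{\sigma_s};\ \sigma_s>N)\,ds ,$$

which tends to zero by (9) and dominated convergence. By (10), every index procedure has risk $F(w(0))$.

Next consider any procedure of finite risk. Let $\sigma$ be the first $n\ge N$ at which $e_{n+1}$ does not have the largest index. Modify the procedure so that it follows an index procedure from time $\sigma$ on. The modified procedure obeys the index from time $N$ on. Computing its cost after time $N$ in two ways gives

$$E\beta^NF(w(N))=E\sum_{N\le n<\sigma}\beta^n\ell_{e_{n+1}}(w(n))+E\{\beta^\sigma F(w(\sigma));\ \sigma<\infty\}.$$

At time $\sigma$ the original procedure passes over some $j$ with $g_j=\bar g$. Its cost $\ell$ at that stage is therefore at least $w_j\ge\bar g\ge F/K$. Thus

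$$E\beta^NF(w(N))\le(1+K)\,E\sum_{n\ge N}\beta^n\ell_{e_{n+1}}(w(n))\longrightarrow0 .$$

By (10), the risk equals $F(w(0))+E\sum_n\beta^n\Delta_{e_{n+1}}(w(n))$. The reference measure and the Bayesian measure have the same null sets on finite histories, so (a) follows.

(b) If some $\lambda_j$ is infinite, Lemma 2 applies, because $\lambda_{ji}=\lambda_j$ for $i\ne j$. Otherwise there is a $\beta_0\in(1,\beta]$ with $\sum_j\lambda_j(\beta_0)=1$. Put $g=\min_jV_j(\beta_0)w_j(0)$, which is positive by Lemma 1.

Let $1<\gamma<\beta_0$. Part (a) applies at $\gamma$, and $V_j(\gamma)\ge V_j(\beta_0)$. Keep only the term $S=\{1,\dots,k\}$ in (8), and use the first inequality of Lemma 1. The minimal risk at $\gamma$, and hence at $\beta$, is at least

$$(\gamma-1)^{-2}\int_0^g\prod_j\big\{(g/s)^{\lambda_j(\gamma)}-1\big\}\,ds .$$

As $\gamma\uparrow\beta_0$, the integrand increases to a function that is asymptotic to $g/s$ as $s\downarrow0$. The bound therefore tends to infinity, which proves (b).

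Finally, $\sum\lambda_j\le1$ holds exactly when $1/\beta$ is at least the right side of (3). Since the $\lambda_j$ increase strictly with $\beta$, (3) follows. ∎

We turn to Theorem 2. Suppose the roots $\lambda_{\theta\eta}$ are finite, and write $\Phi=\Phi_\beta$. For an unordered conflicting pair, let $\varphi(x)=\lambda_{\theta\eta}x_\theta+(1-\lambda_{\theta\eta})x_\eta$, where the pair is labeled so that $x_\theta\ge x_\eta$. Each $\varphi$ is continuous, nondecreasing and positively homogeneous, and adding a constant to all coordinates adds that constant to $\varphi$. Since $\Phi$ is the maximum of the $\varphi$, it is Lipschitz and

$$\Phi(x+z)\le\Phi(x)+\max_\theta z_\theta. \tag{11}$$

Call $\nu$ a *subgradient* of $\Phi$ at $y$ if $\Phi(y+z)\ge\Phi(y)+\nu\cdot z-o(|z|)$ as $z\to0$, where $|z|$ is the Euclidean norm.

**LEMMA 3.** *Assume* (iii), *and let $\nu$ be a subgradient of $\Phi$ at $y$. Then $\nu$ is a probability vector, and there is an experiment $j$ such that $\beta H_j(\nu)\le1$ and $y_\eta\le\Phi(y)$ for every $\eta$ with $a(\eta)\ne j$.*

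**PROOF.** Let $S$ be the set of states at which $y$ is largest.

Suppose first that $S$ contains a conflicting pair. Pairs inside $S$ have $\varphi(y)=\max y$. All other pairs have a smaller value, since the roots lie in $(0,1)$. So for each $z$ and all small $\varepsilon>0$,

$$\Phi(y+\varepsilon z)=\Phi(y)+\varepsilon\max_{\text{pairs in }S}\varphi(z)\le\Phi(y)+\varepsilon\Phi(z).$$

Hence $\nu\in\Gamma_\beta$, and (iii) supplies $j$. The bound on $y_\eta$ holds because $\Phi(y)=\max y$.

Otherwise all states in $S$ have the same correct experiment $j$. For $x$ near $y$, let $v(x)=\max\{x_\eta:a(\eta)\ne j\}$, which is less than $\max x$. Pairing a state that attains $\max x$ with one that attains $v(x)$ shows that $\Phi(x)>v(x)$. In particular the bound on $y_\eta$ holds. Moreover, near $y$,

$$\Phi(x)=\max\{\lambda_{\theta\eta}x_\theta+(1-\lambda_{\theta\eta})x_\eta:\ a(\theta)=j,\ a(\eta)\ne j\},$$

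because every term that appears in only one of the two maxima is at most $v(x)$.

The right side is a maximum of linear functions. So $\nu$ is a convex combination of their coefficient vectors, which are probability vectors. By the definition of $\lambda_{\theta\eta}$, the convex function $H_j$ equals $1/\beta$ at each of them. Hence $\beta H_j(\nu)\le1$. ∎

**PROOF OF THEOREM 2.** A procedure as in (i) has finite risk at every $\gamma\in(1,\beta)$, so (i) implies (ii).

Assume (ii). Fix $\gamma\in(1,\beta)$, and let $R$ refer to $\gamma$, so that $R$ is finite. By Lemma 2 the roots at $\gamma$ are finite, and for $\nu\in\Gamma_\gamma$

$$\kappa^*=\inf_{w>0}\ R(w)\Big/\prod_\theta w_\theta^{\nu_\theta}$$

is positive and finite. Substitution in (7) gives $\kappa^*\ge\gamma\kappa^*\min_jH_j(\nu)$. Thus (iii) holds at every $\gamma\in(1,\beta)$.

We now let $\gamma\uparrow\beta$. Each conflicting pair has $\gamma\min m\le1$ for all such $\gamma$, so its root at $\beta$ is finite. By continuity of the roots,

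$$|\Phi_\gamma(x)-\Phi_\beta(x)|\le\delta_\gamma|x|,\qquad\text{where }\delta_\gamma\to0 .$$

Given $\nu\in\Gamma_\beta$, let $y$ minimize $\Phi_\gamma(x)-\nu\cdot x+|x|^2/2$. The minimum is at most $0$ and at least $|y|^2/2-\delta_\gamma|y|$, so $|y|\le2\delta_\gamma$. Also $\nu-y$ is a subgradient of $\Phi_\gamma$ at $y$. Lemma 3 at $\gamma$ gives $\gamma\min_jH_j(\nu-y)\le1$. Continuity of the $H_j$ now yields (iii) at $\beta$.

Finally assume (iii). For $\varepsilon>0$ put

$$\Psi_\varepsilon(x)=\min_y\{\Phi(y)+\varepsilon|x-y|^2/2\}.$$

This is continuous in $x$, nondecreasing in $\varepsilon$, and at most $\Phi(x)$. Given $x$, take a minimizing $y$. Then $\nu=\varepsilon(x-y)$ is a subgradient of $\Phi$ at $y$. Let $j$ be the experiment from Lemma 3. Since $\nu$ is a probability vector and $\Phi(y)\le\Psi_\varepsilon(x)$,

$$x_\eta\le\Psi_\varepsilon(x)+1/\varepsilon\qquad\text{whenever }a(\eta)\ne j. \tag{12}$$

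Use $y$ and then $y+z$ as trial points for $\Psi_\varepsilon(x+z)$. With (11), this gives

$$\Psi_\varepsilon(x+z)-\Psi_\varepsilon(x)\le\min\{\nu\cdot z+\varepsilon|z|^2/2,\ \max z\}.$$

Since $\nu\cdot z\le\max z$, the exponential of the right side is at most

$$e^{\nu\cdot z}+e^{\max z}\min\{1,\ e^{\varepsilon|z|^2/2}-1\}.$$

Let $X_i=(\log f_{i\theta}(Z))_{\theta\in\Theta}$, where $Z$ has distribution $\mu_i$, and define

$$d(\varepsilon)=\max_iE\big[e^{\max X_i}\min\{1,\ e^{\varepsilon|X_i|^2/2}-1\}\big].$$

Because $Ee^{\max X_i}\le|\Theta|$, dominated convergence gives $d(\varepsilon)\to0$ as $\varepsilon\to0$. Since $Ee^{\nu\cdot X_j}=H_j(\nu)\le1/\beta$,

$$E\exp\Psi_\varepsilon(x+X_j)\le\{\beta^{-1}+d(\varepsilon)\}\exp\Psi_\varepsilon(x). \tag{13}$$

Start from $w(0)=\pi$, and put $\varepsilon_n=(n+1)^{-1/2}$. At stage $n+1$, perform the first experiment that satisfies (12) and (13) with $x=\log w(n)$ and $\varepsilon=\varepsilon_n$. Both conditions are Borel in $x$, so this defines a procedure.

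Let $Y_n=\Psi_{\varepsilon_n}(\log w(n))$, so that $Y_0\le0$. Since $\Psi_{\varepsilon_{n+1}}\le\Psi_{\varepsilon_n}$, (13) gives $Ee^{Y_{n+1}}\le\{\beta^{-1}+d(\varepsilon_n)\}Ee^{Y_n}$. By (12),

$$\Pr\{e_{n+1}\ne a(\theta)\}=E\sum_{\eta:\,a(\eta)\ne e_{n+1}}w_\eta(n)\le|\Theta|\,e^{\sqrt{n+1}}\prod_{i<n}\{\beta^{-1}+d(\varepsilon_i)\}=\beta^{-n+o(n)}.$$

This proves (i). ∎

**EXAMPLE 2.** Return to Example 1 with $p+q<1$, and choose $r$ with $\min m<r<m(\frac12)$. Add a third experiment whose costs in both states exceed $\max(c_1,c_2)$. With probability $r$ it returns a blank. Otherwise it returns a normal variable with variance $1$ and mean $\pm\zeta$ according to the state. Take $\zeta$ so large that

$$H_3(\tfrac12,\tfrac12)=r+(1-r)e^{-\zeta^2/2}<m(\tfrac12).$$

The overlap $\int\min(dP^n,dQ^n)$ is at least $r^n$ for the new experiment and at most $(\min m)^n$ for either coin. So $V_3<V_1=V_2$ whenever $V_1>0$. A rule that ranks experiments by $V$ divided by immediate expected cost, as Keener's does, then never uses the third.

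Let $\lambda$ be the common root of the two coins. Taking unit vectors for $x$ shows that each $\nu\in\Gamma_\beta$ has $\nu_1,\nu_2\le\lambda$. As $\beta\downarrow1/m(\frac12)$ we have $\lambda\downarrow\frac12$, so these $\nu$ approach $(\frac12,\frac12)$. Thus (iii) holds at some $\beta_1>1/m(\frac12)$, by way of $H_3$. For $1/m(\frac12)\le\beta<\beta_1$, the minimal risk is therefore finite. Yet by Theorem 1(b), every procedure that avoids the third experiment has infinite risk.

Lastly we compare $\beta^*$ with the bound obtained from pairs of states. Let $C$ be the least Chernoff information of experiment $a(\theta)$ between $\theta$ and $\eta$, taken over ordered conflicting pairs. The roots are all finite only if $\log\beta\le C$, so $\log\beta^*\le C$.

Suppose $0<\log\beta<C/k$. Each function $-\log m$ is concave, vanishes at $0$ and reaches at least $C$ on $[0,1]$. Hence every root is at most $(\log\beta)/C<1/k$. Taking for $x$ the indicator of $\{\theta:a(\theta)=j\}$ shows that any $\nu\in\Gamma_\beta$ gives this set mass less than $1/k$. These $k$ sets cover $\Theta$, so $\Gamma_\beta$ is empty and (iii) holds. Thus $\log\beta^*\ge C/k$.

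The upper bound is attained in Example 1 when $p+q\ge1$. For the lower bound, take one good coin among $k$, fix $p$, and let $q\downarrow0$. Then $m(u)\to(1-p)^u$ for $u<1$, and $m(u)\ge(1-q)(1-p)^u$ throughout. So $C\to-\log(1-p)$, while (3) gives $\log\beta^*\to-k^{-1}\log(1-p)$. We record the conclusion.

**COROLLARY 1.** *In the general model with $k$ experiments, the best error exponent satisfies*

$$C/k\ \le\ \log\beta^*\ \le\ C .$$

*The upper bound can be attained. For each $k\ge2$, the factor $1/k$ cannot be improved, even for Bernoulli experiments.*
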